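# Minimax noise reduction for high-dimensional time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal that evolves in a $d$-dimensional subspace of $\mathbb R^n$ and is observed in white noise of arbitrary covariance. Wouters and Diks (2026) found the best projection onto this subspace and estimated it for fixed $n$. We remove both restrictions. Among all denoisers, including nonlinear ones and those with memory, we find the one with the smallest worst-case error over the models that match the observed autocovariances. It improves on the best projection by a factor of up to four. We then prove finite-sample bounds for learning both denoisers that hold for every $n$, without eigenvalue-separation or rank conditions on the noise. For Gaussian series of length $T$ with $d\ge2$ and spectral smoothness $s$, the optimal excess risk has order $\min\{1,(n-d)/T,B/\sqrt T\}+(\log T/T)^{s/(2s+1)}$, where $B$ bounds the obliqueness of the best projection. The last term is the square root of the usual nonparametric rate, and it is of strictly smaller order when $d=1$.

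## 1 Introduction

Large panels of economic or physical measurements often owe their serial dependence to a few latent factors. When the remainder is white noise, lagged autocovariances reveal the subspace in which the factors move (Bathia et al., 2010; Lam et al., 2011). Knowing this dynamic space does not settle the denoising problem, because part of the noise lies inside it.

Wouters and Diks (2026), henceforth WD, show that the projection onto the dynamic space with the smallest mean squared error (MSE) is an oblique one, $P_{\rm opt}$. They also estimate it at rate $T^{-1/2}$ when $n$ is fixed and the rank of the noise outside the dynamic space is known. However, a projection cannot shrink the observation and ignores neighboring dates. A limit theorem for fixed $n$ also gives no guarantee when $n$ is comparable to $T$ or larger.

This paper asks what the best denoiser is when all measurable rules are allowed, whether it can be learned in high dimension, and how fast. The Wiener filter does not answer the first question, since it depends on a noise covariance that the observations do not identify.

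**Our contributions.** First, we solve the population problem over all denoisers and for every observation window, with the risk taken in the worst case over the unidentified covariance (Theorem 1). The solution has strictly smaller worst-case risk than $P_{\rm opt}$ unless that risk is already zero. If the spectrum is nondegenerate and the signal has no white component of its own, an explicit denoiser beats $P_{\rm opt}$ in every such model (Theorem 2).

Second, we give finite-sample bounds, with constants free of $n$, for estimating $P_{\rm opt}$ and the minimax denoiser (Theorems 3 and 4). A single choice of the regularization parameter recovers the rate of WD for fixed $n$, and gives consistency uniformly in $n$ when $P_{\rm opt}$ is bounded.

Third, we prove matching lower bounds against all procedures (Theorem 5).

**Related literature.** The projection $P_{\rm opt}$ is a generalized least squares rule. Versions of it appear in Diks and Wouters (2023), who identify the noise covariance by assuming autoregressive factors, and in Mo and Qin (2024). Lam et al. (2011) let $n$ grow but use the orthogonal projection. Gao and Tsay (2022) use an oblique projection to remove a few diverging noise components. Our bounds allow any noise spectrum and measure the distance to the exact optimum.

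A second strand is seasonal adjustment. Watson (1987) proposed minimax filtering over the ways of allocating white noise between the components of a scalar series; see also Findley (1985) and Maravall and Planas (1999). Theorem 1 is a matrix version of that idea, proved by the saddle-point method of robust filtering (Kassam and Poor, 1985). Tachella et al. (2024) use a related criterion for self-supervised denoising. To our knowledge, the optimal rate for learning the multivariate minimax filter has not been determined before.

Our analysis also borrows the effective dimensions of ridge regression (Hsu et al., 2014) and the method of Oliveira (2016) for lower tails of sample covariance matrices.

## 2 Methodology

Consider a centered, weakly stationary series
$$y_t=x_t+\varepsilon_t\in\mathbb R^n,\qquad x_t=U\xi_t .$$
The $d<n$ orthonormal columns of $U$ span the dynamic space $\mathcal M$. The noise $\varepsilon_t$ is white and uncorrelated with the signal at all lags. Write $\Sigma(k)=\operatorname{Cov}[y_{t+k},y_t]$ and $\Sigma=\Sigma(0)$.

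We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $A^+$ for the pseudoinverse. Spectral densities are normalized so that white noise with covariance $\Omega$ has density $\Omega$, and $\|f\|_\infty=\sup_\omega\|f(\omega)\|$.

### 2.1 The noise left by the optimal projection

Complete $U$ to an orthogonal matrix $[U,U_\perp]$ and set
$$u_t=U^\top y_t,\quad w_t=U_\perp^\top y_t,\quad D=\operatorname{Var}[w_t],\quad Q=\operatorname{Cov}[u_t,w_t]D^+,\quad z_t=u_t-Qw_t .$$
The projection of WD is $P_{\rm opt}=U(U^\top-QU_\perp^\top)$, so $P_{\rm opt}y_t=Uz_t$. We have
$$z_t=\xi_t+\eta_t,\qquad \eta_t=U^\top\varepsilon_t-Qw_t .$$
The series $\eta$ and $w$ are white, and $\xi,\eta,w$ are mutually uncorrelated at all lags. The MSE of $P_{\rm opt}$ is $\operatorname{Tr}\Omega$, where $\Omega=\operatorname{Var}[\eta_t]$.

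Call a model of the above form *compatible* if it has the same $\mathcal M$ and the same autocovariances $\Sigma(k)$ as the true one. Compatible models share $D$, $Q$ and the spectral measure of $z$. Let $f$ be the density of the absolutely continuous part of that measure.

**Lemma 1.** *The values of $\Omega$ in compatible models form the compact convex set*
$$\mathcal O=\{\Omega\text{ real symmetric}:\ 0\preceq\Omega\preceq f(\omega)\text{ for almost every }\omega\}.$$
*Each value is attained by a Gaussian model with independent signal and noise.*

*Proof.* The spectral measure of $\xi$ is that of $z$ minus the constant density $\Omega$. It is positive semidefinite exactly when $\Omega\preceq f$ almost everywhere. Conversely, let $\Omega\in\mathcal O$. Take a Gaussian $\xi$ with that spectral measure and, independently, Gaussian white noises $\eta$ and $w$ with covariances $\Omega$ and $D$. Then $\varepsilon_t=U(\eta_t+Qw_t)+U_\perp w_t$ gives a compatible model. The set $\mathcal O$ is closed and convex, and it is bounded because $\Omega\preceq\operatorname{Var}[z_t]$. ∎

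The value $\Omega=0$ is always compatible, and there $P_{\rm opt}$ makes no error. No denoiser can therefore beat it in every compatible model. A comparison must use a criterion such as the worst case, or restrict the signal. We do both.

### 2.2 Minimax denoising

A *window* is any set $S\subseteq\mathbb Z$ containing $0$. The choices $\{0\}$, $\{k\le0\}$ and $\mathbb Z$ give static, real-time and two-sided denoising. A *denoiser* is any measurable function $\varphi$ of $(y_k)_{k\in S}$, and its worst-case risk is
$$\bar R(\varphi)=\sup_{\text{compatible models}}\mathrm E\|\varphi-x_0\|^2 .$$
Infinite linear filters are understood as almost sure limits of rapidly converging finite ones.

Let $e_t$ be the residual of the linear projection of $z_t$ on $\{z_{t+k}:k\in S\setminus\{0\}\}$. Put
$$\Sigma_e=\operatorname{Var}[e_t],\qquad J=\Sigma_e^+,\qquad \|A\|_J^2=\operatorname{Tr}(AJA^\top),\qquad g(\Omega)=\operatorname{Tr}\Omega-\|\Omega\|_J^2 .$$
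Both $g$ and $\mathcal O$ are determined by $\mathcal M$ and the observed autocovariances.

**Theorem 1.** *The function $g$ has a unique maximizer $\Omega_*$ on $\mathcal O$. Let $R_*=g(\Omega_*)$ and*
$$x_t^*=P_{\rm opt}y_t-U\Omega_*Je_t . \tag{2.1}$$
*Then $\bar R(x_0^*)=R_*$, and every denoiser $\varphi$ satisfies*
$$\bar R(\varphi)\ \ge\ R_*+\mathrm E_{\rm G}\|\varphi-x_0^*\|^2, \tag{2.2}$$
*where $\mathrm E_{\rm G}$ refers to the Gaussian law with autocovariances $\Sigma(k)$.*

*Proof.* In a compatible model, $\eta_0$ is uncorrelated with $\xi_0$ and with $z_k$ for $k\ne0$, hence with $e_0-\eta_0$. Thus $\operatorname{Cov}[\eta_0,e_0]=\Omega\preceq\Sigma_e$. Every element of $\mathcal O$ therefore has its range inside that of $\Sigma_e$. So $\|\cdot\|_J$ is a norm on the span of $\mathcal O$, the function $g$ is strictly concave there, and $\Omega_*$ exists and is unique.

For symmetric $\Theta$, the denoiser $U(z_0-\Theta Je_0)$ has error $U(\eta_0-\Theta Je_0)$. Its MSE is
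$$\operatorname{Tr}\Omega-2\operatorname{Tr}(\Theta J\Omega)+\|\Theta\|_J^2=g(\Omega)+\|\Omega-\Theta\|_J^2 . \tag{2.3}$$
Expanding $g$ at $\Omega_*$ and using the first-order condition gives
$$g(\Omega)+\|\Omega-\Omega_*\|_J^2\le g(\Omega_*)\qquad\text{for all }\Omega\in\mathcal O . \tag{2.4}$$
Equality holds at $\Omega_*$, so $\bar R(x_0^*)=R_*$.

Now take the Gaussian model of Lemma 1 with $\Omega=\Omega_*$. Observing $y$ on $S$ is equivalent to observing $e_0$, $(z_k)_{k\in S\setminus\{0\}}$ and $(w_k)_{k\in S}$. The last two families are jointly independent of $(\eta_0,e_0)$. Hence the conditional mean of $\eta_0$ is $\Omega_*Je_0$, and that of $x_0$ is $x_0^*$. The Pythagorean identity in this model yields (2.2). ∎

The minimax denoiser first applies $P_{\rm opt}$ and then subtracts part of what neighboring dates cannot explain. Finding $\Omega_*$ is a concave maximization in $d(d+1)/2$ variables, whatever the size of $n$. For $d=1$ we get $\Omega_*=\min\{\operatorname{ess\,inf}f,\Sigma_e/2\}$.

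To quantify the gain, let $R_{\rm opt}=\max_{\Omega\in\mathcal O}\operatorname{Tr}\Omega$ be the worst-case risk of $P_{\rm opt}$. Following Hillmer and Tiao (1982), call the signal *canonical* if no white noise can be split off from it. This means that no nonzero real $\Theta\succeq0$ satisfies $\Theta\preceq f-\Omega$ almost everywhere.

**Theorem 2.** *(a) Suppose $R_{\rm opt}>0$ and let $\rho=\min\{R_{\rm opt},\frac12\operatorname{Tr}\Sigma_e\}$. Then*
$$\tfrac14R_{\rm opt}\le R_*\le\rho\Big(1-\frac{\rho}{\operatorname{Tr}\Sigma_e}\Big)<R_{\rm opt},$$
*and the constant $\frac14$ is sharp.*

*(b) Suppose $f\succeq\mu I$ with $\mu>0$. In every compatible model with a canonical signal, the MSE of $P_{\rm opt}y_t-(\mu/\operatorname{Tr}\Sigma_e)Ue_t$ is smaller than that of $P_{\rm opt}y_t$ by at least $\mu^2/\operatorname{Tr}\Sigma_e$.*

*Proof.* (a) Taking $\Theta=\Omega$ in (2.3) shows that $g\ge0$ on $\mathcal O$. Hence $g(\Omega/2)\ge\frac14\operatorname{Tr}\Omega$, which is the lower bound. The Cauchy–Schwarz inequality gives $(\operatorname{Tr}\Omega)^2\le\|\Omega\|_J^2\operatorname{Tr}\Sigma_e$. The upper bound follows by maximizing $a(1-a/\operatorname{Tr}\Sigma_e)$ over $0\le a\le R_{\rm opt}$. For sharpness, take $d=1$, $S=\{0\}$ and $f=1+\vartheta\cos\omega$ with $0<\vartheta\le\frac12$. Then $R_{\rm opt}=1-\vartheta$ and $R_*=\frac14$.

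(b) Since $f-\Omega\succeq(\mu-\operatorname{Tr}\Omega)I$, a canonical signal has $\operatorname{Tr}\Omega\ge\mu$. With $a=\mu/\operatorname{Tr}\Sigma_e$, the reduction in MSE is $2a\operatorname{Tr}\Omega-a^2\operatorname{Tr}\Sigma_e\ge\mu^2/\operatorname{Tr}\Sigma_e$. ∎

### 2.3 Estimation

Given $y_1,\dots,y_T$, let $\hat\Sigma(k)=(T-k)^{-1}\sum_{t\le T-k}y_{t+k}y_t^\top$ and $\hat\Sigma=\hat\Sigma(0)$. Fix $k_0\ge1$, let $G=[\Sigma(1),\dots,\Sigma(k_0)]$, and let $\hat G$ be its sample version.

1. As in Lam et al. (2011), let $\hat U$ contain the $d$ leading left singular vectors of $\hat G$.
2. For $\lambda\in(0,1]$, put $\hat\Sigma_\lambda=\hat\Sigma+\lambda I$ and
$$\hat P_\lambda=\hat U(\hat U^\top\hat\Sigma_\lambda^{-1}\hat U)^{-1}\hat U^\top\hat\Sigma_\lambda^{-1}.$$
This regularization is known in array processing as diagonal loading.
3. Estimate the spectral density of $\hat z_t=\hat U^\top\hat P_\lambda y_t$ by a Hermitian $\hat f$ with $\hat f(-\omega)=\hat f(\omega)^\top$. Compute the filter $z\mapsto z_t-\Omega_*Je_t$ as if $\hat f$ were the true density, apply it to $\hat z$, and multiply by $\hat U$. Call the result $\hat x_t$. If $\hat f$ is not uniformly positive definite, put $\hat x_t=\hat P_\lambda y_t$.

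The rank of the noise is never estimated. Risks are evaluated out of sample, that is, with the fitted coefficients held fixed. We write $f^\circ$ for the spectral density of $\hat z$ under this convention.

### 2.4 Finite-sample theory

**Assumption 1.** $\operatorname{Tr}\Sigma\le1$, and the $d$-th singular value of $G$ is at least $\kappa\in(0,1]$.

**Assumption 2.** There is $K\ge1$ such that, for all $a,b\in\mathbb R^n$, $0\le k\le k_0$ and $T\ge1$,
$$\operatorname{Var}\Big[\sum_{t=1}^T(a^\top y_{t+k})(b^\top y_t)\Big]\le KT\,(a^\top\Sigma a)(b^\top\Sigma b).$$

**Assumption 3.** The series $w_t$ is strictly stationary, and its $\psi$-mixing coefficient satisfies $\psi(m)\le1/(1024K)$ for some $m\ge1$.

The trace condition only fixes the scale, and $\kappa$ measures factor strength. For centered series and fixed $n$, the conditions of WD imply ours. Indeed, finite fourth moments then bound the kurtosis of $a^\top y_t$ uniformly in $a$, and summable $\psi$-mixing coefficients bound the correlations in Assumption 2.

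Assumptions 2 and 3 also hold for every Gaussian series whose $z$ has a spectral density with $\kappa I\preceq f\preceq\kappa^{-1}I$. In that case $w$ is i.i.d. and the spectral density of $y$ is at most $\kappa^{-2}\Sigma$. The Gaussian fourth-moment formula and Parseval's identity then give $K=2\kappa^{-4}$ for every $n$.

With $\Pi=D(D+\lambda I)^{-1}$, define the bias and the effective dimensions
$$b(\lambda)=\|Q(I-\Pi)D^{1/2}\|_F^2,\qquad N_1=\operatorname{Tr}\Pi,\qquad N_2=\operatorname{Tr}\Pi^2 .$$
They satisfy
$$b(\lambda)\le\tfrac14\lambda\|Q\|_F^2,\qquad N_2\le N_1\le\min\{\operatorname{rank}D,\,1/\lambda\}. \tag{2.5}$$
For $\alpha\in(0,1)$ put $\nu_j^2=(1+N_j)/(\alpha\kappa^2T)$, with $N_0=0$.

**Theorem 3.** *Under Assumptions 1–3 there is $C=C(K,m,k_0)$ such that, if $\nu_1\le1/C$, then with probability at least $1-\alpha$,*
$$\|(\hat P_\lambda-P_{\rm opt})\Sigma^{1/2}\|_F^2\le C\{b(\lambda)+v(\lambda)\},$$
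*where $v(\lambda)=\min\{\nu_1^2,\ \nu_2^2(1+(1+N_1)\nu_1^2)\}$.*

The left side is the mean squared distance between the estimated and the optimal projection of a new observation. On the same event, $d$ equals the number of singular values of $\hat G$ above $\kappa/2$.

Take $\lambda=T^{-1/2}$ and hold $K,m,k_0,\kappa,\alpha$ fixed. Then $N_1\le\sqrt T$, so the bound has order
$$b(\lambda)+(1+N_2)/T . \tag{2.6}$$
By (2.5), this is $O((1+\|Q\|_F^2)T^{-1/2})$ uniformly in $n$ and $D$. For a fixed model it is $O(1/T)$, because $b(\lambda)\le\lambda^2\operatorname{Tr}(QD^+Q^\top)$. As $y_t$ lies in the range of $\Sigma$, we recover the rate in Theorem 3 of WD, namely $\|\hat P_\lambda y_t-P_{\rm opt}y_t\|=O_{\rm P}(T^{-1/2})$.

**Theorem 4.** *Suppose in addition that $z$ has spectral density $f$ with $\kappa I\preceq f\preceq\kappa^{-1}I$. There is $C=C(K,m,k_0,\kappa,\alpha)$ such that the following holds with probability at least $1-\alpha$, for all windows and all $\hat f$. If $\|\hat f-f^\circ\|_\infty\le\delta$ and $\delta+b(\lambda)+\nu_1\le1/C$, then*
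$$\bar R(\hat x_0)-R_*\le C\{b(\lambda)+N_1/T+T^{-1/2}+\delta\}.$$
*If $d=1$, the last term can be replaced by $\delta^2$.*

By (2.2), the same bound holds for the mean squared distance between $\hat x_0$ and $x_0^*$.

We now show that these rates are optimal. Fix $d$, $s>0$, $k_0$ and $\kappa$. For $n>d$ and $B\ge1$, let $\mathcal G(n,B)$ be the class of Gaussian series in the model that satisfy Assumption 1 and $\|Q\|_F\le B$, and whose $z$ has a spectral density $f\succeq\kappa I$ with Hölder norm $\|f\|_{C^s}\le1/\kappa$. The Hölder norm includes $\|f\|_\infty$. Put
$$r_T=\min\Big\{1,\frac{n-d}{T},\frac{B}{\sqrt T}\Big\},\qquad \delta_T=\Big(\frac{\log T}{T}\Big)^{s/(2s+1)} .$$

**Theorem 5.** *Let $T\ge T_0$. The positive constants $T_0,C,c$ do not depend on $n$, $B$, $T$ or the window.*

*(a) For each $\alpha\in(0,1)$ there are estimators $\hat P$ and $\hat x$ such that, for every series in $\mathcal G(n,B)$, with probability at least $1-\alpha$,*
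$$\|(\hat P-P_{\rm opt})\Sigma^{1/2}\|_F^2\le Cr_T,\qquad \bar R(\hat x_0)-R_*\le C(r_T+\delta_T).$$
*If $d=1$, then $\delta_T$ can be replaced by $\delta_T^2+T^{-1/2}$.*

*(b) Let $\kappa\le\kappa_0(d,s)$. For every estimator $\hat P$, some series in $\mathcal G(n,B)$ has $\|(\hat P-P_{\rm opt})\Sigma^{1/2}\|_F^2\ge cr_T$ with probability at least $1/8$. If $d\ge2$ and $S\subseteq[-T,T]$, then for every denoiser $\hat\varphi$ learned from the sample, some series in $\mathcal G(n,B)$ has*
$$\bar R(\hat\varphi)-R_*\ge c(r_T+\delta_T)$$
*with probability at least $1/8$.*

Theorems 3–5 are proved in the appendices. For a quadratic loss one might expect the rate $\delta_T^2$. The slower rate arises because, for $d\ge2$, a change of size $\delta$ in $f$ can move $\Omega_*$ by $\sqrt\delta$. The center of a smallest enclosing ball has the same well-known instability.

Some limit on the window is needed in (b), because a nonlinear denoiser could learn $f$ from an infinite input. The tuning in (a) uses $s$ and $B$. We do not claim that the bound on $\hat x$ is sharp for $d=1$.

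## 3 Examples

**An autoregressive factor.** Let $\xi_t$ be a scalar AR(1) process with coefficient $\frac12$ and unit innovation variance, and let $\Omega=1$. The MSE of $P_{\rm opt}$ is $1$. For $S=\{0\}$ we have $\Sigma_e=7/3$, and for $S=\mathbb Z$ we have $\Sigma_e=(1-4/\sqrt{65})^{-1}$. In both cases $\Sigma_e/2<\min f=13/9$, so (2.1) has MSE $\Sigma_e/4$, which is about $0.58$ and $0.50$ respectively. In general, by (2.3), the minimax denoiser beats $P_{\rm opt}$ in a given model exactly when $\Omega$ is closer to $\Omega_*$ than to $0$ in $\|\cdot\|_J$.

**A few strong noise components.** Suppose $D$ has a bounded number of eigenvalues of order one and the rest are $O(1/n)$. Suppose also that the part of $Qw_t$ carried by the small eigenvalues has total variance $O(1/n)$. This is the type of noise treated by Gao and Tsay (2022). For $\lambda=T^{-1/2}$ we get $b(\lambda)=O(1/T+1/n)$ and $N_2=O(1+T/n)$. So (2.6) is $O(1/T+1/n)$, without estimating the number of strong components.

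## Appendix A. Estimating the optimal projection

Here $C$ depends only on $K,m,k_0$. Put
$$L_1=(D+\lambda I)^{-1/2},\qquad L_2=L_1\Pi^{1/2},\qquad Q_\lambda=Q\Pi,\qquad A_\lambda=U^\top-Q_\lambda U_\perp^\top .$$
Then $\operatorname{Tr}(L_jDL_j)=N_j$. Since $\operatorname{Var}[u_t]=\operatorname{Var}[z_t]+QDQ^\top$, the matrices $QDQ^\top$, $Q_\lambda DQ_\lambda^\top$ and $A_\lambda\Sigma A_\lambda^\top$ have trace at most one. Also,
$$A_\lambda(\Sigma+\lambda I)U_\perp=QD-Q_\lambda(D+\lambda I)=0. \tag{A.1}$$

### A.1 A lower bound for the sample covariance

The next lemma adapts the argument of Oliveira (2016) to mixing data.

**Lemma 2.** *If $T\ge C(1+N_1)/\alpha$, then $L_1U_\perp^\top\hat\Sigma_\lambda U_\perp L_1\succeq I/4$ with probability at least $1-2\alpha$.*

*Proof.* Let $v_t=L_1w_t$, which has covariance $\Pi\preceq I$. Let $q=\lfloor T/m\rfloor$ and $\tilde\Pi=(mq)^{-1}\sum_{t\le mq}v_tv_t^\top$. Assumption 2 gives $\mathrm E(\theta^\top v_t)^4\le2K(\theta^\top\Pi\theta)^2$. So for $\tau>0$,
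$$\mathrm Ee^{-\tau(\theta^\top v_t)^2}\le\exp\{-\tau\theta^\top\Pi\theta+\tau^2K(\theta^\top\Pi\theta)^2\}.$$
Within one residue class modulo $m$, the mean of a product of $q$ such factors is at most $(1+\psi(m))^q$ times the product of their means. Averaging over the classes by convexity gives $\mathrm Ee^{Z(\theta)}\le1$, where
$$Z(\theta)=q\{\tau\theta^\top(\Pi-\tilde\Pi)\theta-\tau^2K(\theta^\top\Pi\theta)^2-\psi(m)\}.$$

Let $\rho_a=\mathcal N(a,I/\beta)$. By Markov's inequality, with probability at least $1-2\alpha$ both $\int e^Zd\rho_0\le1/\alpha$ and $\operatorname{Tr}\tilde\Pi\le N_1/\alpha$ hold. On this event the variational formula for relative entropy gives $\int Z\,d\rho_a\le\beta/2+\log(1/\alpha)$ for every unit vector $a$.

Choose $\beta=16(1+N_1)/\alpha$ and $\tau=1/(64K)$. Then $\int(\theta^\top\Pi\theta)^2d\rho_a\le3(1+N_1/\beta)^2\le4$, and so
$$a^\top(\Pi-\tilde\Pi)a\le\frac{\operatorname{Tr}\tilde\Pi}{\beta}+4\tau K+\frac{\psi(m)}{\tau}+\frac{\beta/2+\log(1/\alpha)}{\tau q}.$$
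Each term is at most $1/16$. Since $mq\ge T/2$ and $\lambda L_1^2=I-\Pi$, the matrix in the statement is at least $(\tilde\Pi+I-\Pi)/2\succeq I/4$. ∎

### A.2 Proof of Theorem 3

*Step 1: the event.* For fixed matrices $A,A'$ and $T\ge2k_0$, Assumption 2 gives
$$\mathrm E\|A(\hat\Sigma(k)-\Sigma(k))A'^\top\|_F^2\le\frac{2K}{T}\operatorname{Tr}(A\Sigma A^\top)\operatorname{Tr}(A'\Sigma A'^\top).$$
Note that $U_\perp^\top G=0$. Apply Markov's inequality, and Lemma 2 with $\alpha/4$. With probability at least $1-\alpha$, the conclusion of that lemma holds together with the following, for $j=1,2$ and $A\in\{U^\top,A_\lambda\}$:
$$\|\hat G-G\|_F+\|Q_\lambda U_\perp^\top\hat G\|_F\le C\kappa\nu_0,\qquad \|L_jU_\perp^\top\hat G\|_F\le C\kappa\nu_j, \tag{A.2}$$
$$\|A(\hat\Sigma-\Sigma)U\|_F\le C\nu_0,\qquad \|A(\hat\Sigma-\Sigma)U_\perp L_j\|_F\le C\nu_j, \tag{A.3}$$
$$\|L_1U_\perp^\top(\hat\Sigma-\Sigma)U_\perp L_2\|_F\le C\sqrt{N_1}\,\nu_2 . \tag{A.4}$$
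We work on this event and recall that $\nu_0\le\nu_2\le\nu_1$ are small. From (A.1), (A.3) and $\|QDL_j\|\le1$,
$$\|A\hat\Sigma_\lambda U\|+\|U^\top\hat\Sigma_\lambda U_\perp L_j\|\le C,\qquad \|A_\lambda\hat\Sigma_\lambda U_\perp L_j\|_F\le C\nu_j . \tag{A.5}$$

*Step 2: the dynamic space.* By Weyl's inequality, the $d$-th singular value of $\hat G$ exceeds $\kappa/2$. Hence $\hat U=\hat GV$ for some $V$ with $\|V\|\le2/\kappa$. By (A.2), $\|U_\perp^\top\hat U\|\le\frac12$, so $\|(U^\top\hat U)^{-1}\|\le2$. Set $\Delta=U_\perp^\top\hat U(U^\top\hat U)^{-1}$. Then (A.2) gives
$$\|\Delta\|_F+\|Q_\lambda\Delta\|_F\le C\nu_0,\qquad \|L_j\Delta\|_F\le C\nu_j . \tag{A.6}$$
Thus the subspace error is small in directions where the noise is small, which is why the smallest eigenvalue of $D$ plays no role.

The columns of $\tilde U=U+U_\perp\Delta$ span the range of $\hat U$, and those of $W=U_\perp-U\Delta^\top$ span its orthogonal complement. Therefore
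$$\hat P_\lambda=\tilde U(U^\top-\hat QW^\top),\qquad \hat Q=U^\top\hat\Sigma_\lambda W(W^\top\hat\Sigma_\lambda W)^{-1}, \tag{A.7}$$
because both expressions for $\hat P_\lambda$ fix $\tilde U$ and annihilate $\hat\Sigma_\lambda W$.

*Step 3: the regression.* Let $M=L_1W^\top\hat\Sigma_\lambda WL_1$. By Lemma 2, (A.5) and (A.6), every unit vector $a$ satisfies $\|\hat\Sigma_\lambda^{1/2}WL_1a\|\ge\frac12-C\nu_1\ge\frac14$. So $\|M^{-1}\|\le16$.

Let $Y=(U^\top-Q_\lambda W^\top)\hat\Sigma_\lambda W$. Then
$$YL_j=A_\lambda\hat\Sigma_\lambda U_\perp L_j-A_\lambda\hat\Sigma_\lambda U(L_j\Delta)^\top+Q_\lambda\Delta\,U^\top\hat\Sigma_\lambda WL_j ,$$
so $\|YL_j\|_F\le C\nu_j$. It follows that $(\hat Q-Q_\lambda)L_1^{-1}=YL_1M^{-1}$ has Frobenius norm at most $C\nu_1$. Together with (A.6), this gives
$$\|(\hat Q-Q_\lambda)D^{1/2}\|_F\le C\nu_1,\qquad \|\hat Q\Delta\|_F\le C(\nu_0+\nu_1^2).$$

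For the second bound in $v(\lambda)$, write
$$(\hat Q-Q_\lambda)D^{1/2}=YL_2+YL_1M^{-1}(I-M)\Pi^{1/2}.$$
The matrix $(M-I)\Pi^{1/2}$ equals the matrix in (A.4) plus three terms containing $\Delta$. By (A.5) and (A.6), each of these has norm at most $C\nu_1\le C\sqrt{1+N_1}\,\nu_2$. Combining the two bounds, $\|(\hat Q-Q_\lambda)D^{1/2}\|_F^2\le Cv(\lambda)$.

*Step 4: conclusion.* Rotating the basis $\hat U$, with the corresponding rotation of $\hat f$, changes neither estimator. We may therefore take $\hat U=\tilde U(I+\Delta^\top\Delta)^{-1/2}$. Substituting $u_t=z_t+Qw_t$ in (A.7) gives
$$\hat z_t=(I+F)z_t+Hw_t, \tag{A.8}$$
where
$$I+F=(I+\Delta^\top\Delta)^{1/2}(I+\hat Q\Delta),\qquad H=(I+\Delta^\top\Delta)^{1/2}(Q-\hat Q+\hat Q\Delta Q).$$
Since $\nu_0^2+\nu_1^4\le2v(\lambda)$, Steps 2 and 3 yield
$$\|\hat U-U\|+\|F\|\le C(\nu_0+\nu_1^2),\qquad \|HD^{1/2}\|_F^2\le C\{b(\lambda)+v(\lambda)\}. \tag{A.9}$$
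The theorem follows from $(\hat P_\lambda-P_{\rm opt})y_t=(\hat U-U+\hat UF)z_t+\hat UHw_t$. ∎

## Appendix B. Estimating the minimax denoiser

### B.1 Stability under spectral perturbations

For a filter $\Gamma=(\Gamma_k)_{k\in S}$ of $d\times d$ matrices, write $\Gamma z=\sum_k\Gamma_kz_k$ and $\|\Gamma\|_2^2=\sum_k\|\Gamma_k\|_F^2$. When $z$ has spectral density $f$, let $q_f(\Gamma,\Gamma')=\mathrm E[(\Gamma z)^\top\Gamma'z]$ and $q_f(\Gamma)=q_f(\Gamma,\Gamma)$. The quantity $q_f(\Gamma)$ is linear and increasing in $f$, and $q_I(\Gamma)=\|\Gamma\|_2^2$.

If $f$ is bounded above and away from zero, then $e_0=\Phi z$ for a square-summable $\Phi$ with $\Phi_0=I$. Put $\Psi=\Omega_*J\Phi$, so that $x_0^*=U(z_0-\Psi z)$. The MSE of $U(z_0-\Gamma z)$ is
$$R_f(\Gamma,\Omega)=q_f(\Gamma)+\operatorname{Tr}((I-2\Gamma_0)\Omega).$$

**Lemma 3.** *Let $aI\preceq f,f'\preceq a^{-1}I$ and $\|f-f'\|_\infty\le\delta\le a/2$. Mark objects computed from $f'$ by primes. With $C=C(a,d)$:*

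*(i) $\|\Psi'\|_2\le C$ and $\|J-J'\|+\|\Phi-\Phi'\|_2\le C\delta$.*

*(ii) $\max_{\Omega\in\mathcal O}R_f(\Psi',\Omega)\le R_*+C\delta$. For $d=1$ the bound is $R_*+C\delta^2$.*

*(iii) If $\mathcal O=\mathcal O'$, then $\|\Psi-\Psi'\|_2\le C\delta$.*

*Proof.* With $\tau=\delta/a$ we have $(1-\tau)f\preceq f'\preceq(1+\tau)f$. As a minimal error covariance, $\Sigma_e$ is increasing and homogeneous of degree one in $f$. The same holds for $\mathcal O$, and hence for $R_*$.

(i) These properties give $\|J-J'\|\le C\delta$. Since $q_{f'}(\Phi')=\operatorname{Tr}\Sigma_e'$, both $\Phi'$ and $\Psi'$ are bounded. The normal equations give $q_f(\Phi,\Phi-\Phi')=q_{f'}(\Phi',\Phi-\Phi')=0$. Therefore
$$a\|\Phi-\Phi'\|_2^2\le q_f(\Phi-\Phi')=(q_{f'}-q_f)(\Phi',\Phi-\Phi')\le C\delta\|\Phi-\Phi'\|_2 .$$

(ii) If $\Omega\in\mathcal O$, then $(1-\tau)\Omega\in\mathcal O'$. By Theorem 1 applied to $f'$,
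$$(1-\tau)R_f(\Psi',\Omega)\le R_{f'}(\Psi',(1-\tau)\Omega)\le R_*'\le(1+\tau)R_* .$$
For $d=1$, let $h=J\operatorname{ess\,inf}f$. Then $\Psi_0=\min\{h,\frac12\}$ and $|h-h'|\le C\delta$. By (i) and the normal equations, $q_f(\Phi')=\Sigma_e+O(\delta^2)$. Since $\Psi_0'\le\frac12$, the worst case is $\Omega=h\Sigma_e$, and the excess risk is
$$\Sigma_e\{(\Psi_0'-h)^2-(\Psi_0-h)^2\}+O(\delta^2).$$
If $h,h'\ge\frac12$, the term in braces vanishes. Otherwise $|\Psi_0'-h|\le C\delta$.

(iii) By (2.4) and $g'(\Omega_*)\le g'(\Omega_*')$,
$$\|\Omega_*-\Omega_*'\|_J^2\le(g-g')(\Omega_*)-(g-g')(\Omega_*')\le C\|J-J'\|\,\|\Omega_*-\Omega_*'\|_F .$$
So $\|\Omega_*-\Omega_*'\|_F\le C\delta$, and (i) completes the proof. ∎

### B.2 Proof of Theorem 4

Work on the event of Appendix A, and note that $d\le1/\kappa$. By (A.8), $f^\circ=(I+F)f(I+F)^\top+HDH^\top$. Put $\rho=b(\lambda)+N_1/T+T^{-1/2}$. Then (A.9) gives $\|\hat f-f\|_\infty\le\delta+C\rho$, so Lemma 3 applies with $f'=\hat f$ and $a=\kappa/2$.

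In any compatible model, $\hat x_0-x_0$ is the sum of
$$U(\eta_0-\Psi'z),\qquad (\hat U-U)(z_0-\Psi'z)+\hat U(Fz_0-\Psi'Fz),\qquad \hat U(Hw_0-\Psi'Hw).$$
The first term has mean square at most $R_*+C(\delta+\rho)$, or $R_*+C(\delta^2+\rho)$ if $d=1$. The second has root mean square at most $C\rho$. The third has mean square at most $C\rho$ and is uncorrelated with the other two. Since $R_*\le1$, expanding the square proves the claim. ∎

### B.3 Proof of Theorem 5(a)

If $r_T$ exceeds a small constant, the zero estimators suffice, since both losses are then at most one. Otherwise carry out Steps 1 and 2 of Section 2.3 on the first half of the sample, with $\lambda=r_T/B^2$. By (2.5), $b(\lambda)+(1+N_1)/T\le Cr_T$. Theorem 3 gives the first claim.

On the second half, use the trapezoidal lag-window estimator (Politis and Romano, 1995)
$$\hat f(\omega)=\sum_{|k|<2\ell}\min\{1,2-|k|/\ell\}\,\hat\Sigma_{\hat z}(k)e^{-ik\omega},\qquad \ell=\lceil(T/\log T)^{1/(2s+1)}\rceil,$$
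where each autocovariance is divided by its number of terms.

For a Gaussian series of fixed dimension with a spectral density of bounded $C^s$ norm, this estimator has uniform error at most $C\delta_T$ with probability at least $1-1/T$. We recall the standard argument. Its mean is the de la Vallée Poussin mean of the density, whose error is at most $C\ell^{-s}$ by Jackson's theorem. The real and imaginary parts of each entry are quadratic forms $\zeta^\top A\zeta$ in a standard Gaussian vector, with $\|A\|_F^2+\|A\|\le C\ell/T$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), such a form deviates from its mean by more than $C(\|A\|_F\sqrt x+\|A\|x)$ with probability at most $2e^{-x}$. Take $x=3\log T$ on a grid of $C\ell$ frequencies, and extend to all frequencies by Bernstein's inequality for trigonometric polynomials.

The values of $w_t$ in the second half are independent of $z$ and of the first half. By (A.8), we may therefore represent the second half in distribution as
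$$\hat z_t=(I+F)z_t+(HDH^\top)^{1/2}\zeta_t,$$
where the $\zeta_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $z$ and the first half. Apply the preceding bound to the $2d$-dimensional series $(z_t,\zeta_t)$. The lag-window estimator is equivariant under linear maps of the data, and the map above is bounded by (A.9). Hence $\|\hat f-f^\circ\|_\infty\le C\delta_T$. Theorem 4, with $\alpha/2$ in place of $\alpha$, finishes the proof because $T^{-1/2}\le\delta_T$. ∎

## Appendix C. Lower bounds

We prove Theorem 5(b). Let the *data* be the sample together with an independent test window, at most $3T+1$ dates in all. Suppose that $\mathrm P[\|\hat\varphi-x_0^*\|^2\ge a]\ge\frac14$ for some series. By the conditional Markov inequality, $\mathrm E_{\rm G}\|\hat\varphi-x_0^*\|^2\ge a/8$ with probability at least $\frac18$ over the sample. By (2.2), this bounds the excess risk from below. It suffices to establish the supposition for $a=cr_T$ and for $a=c\delta_T$, and to use the larger.

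### C.1 The cost of learning the projection

Fix $U$ and $f=(2+\cos\omega)I_d/(8d)$. Let $p=\min\{n-d,\lceil B\sqrt T\rceil,T\}$, so that $p/T\ge r_T$. Let $w_t$ have $p$ independent coordinates of variance $1/(4p)$, and discard its other coordinates, which we set to zero. Let the first row of $Q$ be $q^\top$ and the other rows be zero.

Give $q$ the prior $\mathcal N(0,c_0(p/T)I_p)$. Then $\mathrm E\|q\|^2\le c_0\min\{4B^2,p\}$ and $\operatorname{Tr}\Sigma=\frac12+\|q\|^2/(4p)$. For small $c_0$ and $\kappa_0$, the series belongs to $\mathcal G(n,B)$ with prior probability at least $0.99$.

The data depend on $q$ only through the Gaussian regression $u_{t,1}=q^\top w_t+z_{t,1}$, whose error covariance is at least $I/(8d)$. Since $p\le T$, the Gaussian design matrix has squared operator norm at most $CT/p$ with probability at least $0.95$. On that event the posterior of $q$ is Gaussian with covariance at least $c(p/T)I_p$.

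As $f$ is a multiple of the identity, so are $\Sigma_e$ and $\Omega_*$, and $\Omega_*\preceq\Sigma_e/2$. The first coordinate of $U^\top x_0^*$ is therefore
$$\sum_{k\in S}h_k(u_{k,1}-q^\top w_k),$$
with coefficients that do not depend on $q$ and with $h_0\ge\frac12$. The variable $\|\sum_kh_kw_k\|^2$ is at least $\chi_p^2/(16p)$ in distribution, so it exceeds a positive constant with probability at least $0.95$.

With probability at least $0.9$, this coordinate is thus Gaussian given the data, with variance at least $cp/T$. Any function of the data then has squared error at least $c'p/T$ with overall probability at least $0.8$. Hence some $q$ in the class gives probability at least $\frac14$.

Taking $S=\{0\}$ and $h_0=1$, the same argument applies to the target $P_{\rm opt}y_0$. This proves the claim about $\hat P$.

### C.2 The cost of learning the filter

It suffices to treat $d=2$ and $w=0$. For $d>2$, append independent coordinates with spectral density $2+\cos\omega$. Both $\mathcal O$ and $g$ are then invariant under conjugation by $\operatorname{diag}(I_2,-I_{d-2})$. By uniqueness $\Omega_*$ is block diagonal, and the problem decouples.

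*Step 1: the construction.* Let
$$\Lambda_1=\begin{pmatrix}1&0\\0&10\end{pmatrix},\qquad \Lambda_2=\begin{pmatrix}10&0\\0&1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \epsilon=10^{-3}.$$
Start from $10^4(2+\cos\omega)I$. On two short disjoint intervals in $(0,\pi)$ and their mirror images, replace it by smooth convex combinations with $\Lambda_1$ and $\Lambda_2$, respectively. This gives a smooth, even, diagonal density $f_0$ that equals $\Lambda_i$ on an interval $I_i$. At each frequency, $f_0$ dominates $\Lambda_1$ or $\Lambda_2$.

If the intervals are short enough, the lag-one autocovariance is nonsingular and $(2\pi)^{-1}\int f_0^{-1}\preceq(\epsilon/4)I$. By Kolmogorov's interpolation formula, this integral is $J(f_0)$ for $S=\mathbb Z$. Hence $J(f_0)$ is diagonal and at most $(\epsilon/4)I$ for every window.

Let $\chi$ be smooth, even and supported in $I_1\cup(-I_1)$, with $|\chi|\le1$ and $\chi=\pm1$ on subintervals $I^\pm$ of $I_1$. Take $\ell$ as in Appendix B.3, and put $\delta=c_0\ell^{-s}$ and $\theta=\sqrt\delta$. In each of $I^\pm$, place $\ell$ disjoint rescaled copies of a smooth nonnegative bump, with height one and width of order $1/\ell$. Extend them evenly and call them $\beta_{\pm,j}$. Define
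$$f_{\rm b}=f_0+\theta\chi X,\qquad f_{\pm,j}=f_{\rm b}-\delta\beta_{\pm,j}I .$$
For large $T$, these densities are at least $I/2$, have bounded $C^s$ norms, and have uniformly nonsingular lag-one autocovariances. After a fixed rescaling, which affects only constants, they belong to the class when $\kappa_0$ is small.

*Step 2: the maximizers are far apart.* For every $j$, the set $\mathcal O$ of $f_{+,j}$ is
$$\mathcal O_+=\{\Omega\succeq0:\ \Omega\preceq\Lambda_1+\theta X-\delta I,\ \ \Omega\preceq\Lambda_1-\theta X,\ \ \Omega\preceq\Lambda_2\}.$$
Indeed, these three matrices are values of $f_{+,j}$, and every other value dominates a convex combination of them.

Since $(1-2\theta)f_0\preceq f_{\pm,j}\preceq(1+2\theta)f_0$, the corresponding $J$ has $J_{11},J_{22}\le\epsilon$ and $|J_{12}|\le\epsilon\theta$ once $\theta\le\frac14$. Let $\Omega\in\mathcal O_+$ have diagonal entries $a_1,a_2\in[0,1]$ and off-diagonal entry $\gamma$. With $\phi_i(a)=a-J_{ii}a^2$,
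$$g(\Omega)=\phi_1(a_1)+\phi_2(a_2)-(J_{11}+J_{22})\gamma^2-2J_{12}\gamma(a_1+a_2).$$
The slopes of $\phi_i$ on $[0,1]$ lie in $[1-2\epsilon,1]$. Put $g_0=\phi_1(1-\delta)+\phi_2(1)$.

The first constraint implies $a_1\le1-\delta-(\theta-\gamma)^2/10$. If $\gamma\le\theta/10$, then $|\gamma|\le\theta-\gamma$ and $\theta\le\frac{10}9(\theta-\gamma)$. In that case
$$g(\Omega)\le g_0-\frac{1-2\epsilon}{10}(\theta-\gamma)^2+4\epsilon\theta|\gamma|\le g_0-0.075\,\theta^2 .$$
On the other hand, take $\gamma=\theta/2$, $a_1=1-\delta-\theta^2/32$ and $a_2=1-\theta^2/32$. Checking the $2\times2$ determinants shows that this matrix lies in $\mathcal O_+$. It satisfies
$$g(\Omega)\ge g_0-\big(\tfrac1{16}+\tfrac52\epsilon\big)\theta^2=g_0-0.065\,\theta^2 .$$
So the maximizer for $f_{+,j}$ has $\gamma>\theta/10$. By the symmetric argument, the maximizer for $f_{-,j}$ has $\gamma<-\theta/10$.

Let $\Psi^{\pm,j}$ and $x^*_{\pm,j}$ be the corresponding filters and their outputs on the test window. The lag-zero coefficient of each filter is $\Omega_*J$. The matrices $J$ are uniformly positive definite and differ by $O(\delta)$, by Lemma 3(i). Using also Lemma 3(iii),
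$$\|\Psi^{+,1}-\Psi^{-,1}\|_2\ge c\theta,\qquad \|\Psi^{\pm,j}-\Psi^{\pm,1}\|_2\le C\delta . \tag{C.1}$$

*Step 3: the bumps cannot be detected.* We use the usual $\chi^2$ bound for a mixture. Fix a sign. Let $\mathrm P_{\rm b}$ and $\mathrm P_j$ be the laws of the data under $f_{\rm b}$ and $f_{\pm,j}$. After whitening under $\mathrm P_{\rm b}$, the covariance under $\mathrm P_j$ is $I-A_j$ with $A_j\succeq0$.

Disjointness of the bumps gives $\sum_jA_j\preceq2\delta I$. Parseval's identity gives $\operatorname{Tr}A_j^2\le C\delta^2T/\ell\le Cc_0^2\log T$, where $C$ does not depend on $c_0$. So the numbers $t_{jk}=\operatorname{Tr}(A_jA_k)$ satisfy
$$0\le t_{jk}\le Cc_0^2\log T,\qquad \sum_{j,k}t_{jk}\le C\delta^2T .$$
Gaussian integration gives $\int d\mathrm P_j\,d\mathrm P_k/d\mathrm P_{\rm b}=\det(I-A_jA_k)^{-1/2}\le e^{t_{jk}}$. Since $e^t-1\le te^t$,
$$\chi^2\Big(\frac1\ell\sum_j\mathrm P_j,\ \mathrm P_{\rm b}\Big)\le\frac{C\delta^2T}{\ell^2}\,T^{Cc_0^2}\le\frac{C\,T^{Cc_0^2}\log T}{\ell}.$$
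This tends to zero if $c_0$ is small. For large $T$, each of the two mixtures is therefore within total variation distance $0.1$ of $\mathrm P_{\rm b}$.

*Step 4: conclusion.* By (C.1) and Gaussianity, there is $c_1>0$ such that $\|x^*_{+,1}-x^*_{-,1}\|\ge4c_1\theta$ with $\mathrm P_{\rm b}$-probability at least $0.9$. For one of the signs, say $+$, it follows that
$$\mathrm P_{\rm b}\big[\|\hat\varphi-x^*_{+,1}\|\ge2c_1\theta\big]\ge0.45 .$$
By Step 3, this event has probability at least $0.35$ under some $f_{+,j}$. Under that law, (C.1) and Markov's inequality show that $\|x^*_{+,j}-x^*_{+,1}\|>c_1\theta$ has probability $O(\delta)$. For large $T$ we conclude that $\|\hat\varphi-x^*_{+,j}\|^2\ge c_1^2\delta$ with probability at least $\frac14$. Since $\delta\ge c\delta_T$, Theorem 5(b) follows. ∎

## References

Bathia, N., Yao, Q., and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics*, 38.

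Diks, C. and Wouters, B. (2023). Noise reduction for functional time series. arXiv:2307.02154.

Findley, D. F. (1985). An analysis and generalization of M. Watson's minimax procedure for determining the component estimates of a seasonal time series. U.S. Census Bureau, Report RR-85/10.

Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. *Journal of the American Statistical Association*, 117.

Hillmer, S. C. and Tiao, G. C. (1982). An ARIMA-model-based approach to seasonal adjustment. *Journal of the American Statistical Association*, 77.

Hsu, D., Kakade, S. M., and Zhang, T. (2014). Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14.

Kassam, S. A. and Poor, H. V. (1985). Robust techniques for signal processing: a survey. *Proceedings of the IEEE*, 73.

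Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika*, 98.

Maravall, A. and Planas, C. (1999). Estimation error and the specification of unobserved component models. *Journal of Econometrics*, 92.

Mo, Y. and Qin, S. J. (2024). Probabilistic reduced-dimensional vector autoregressive modeling with oblique projections. Preprint.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166.

Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis*, 16.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18.

Tachella, J., Davies, M., and Jacques, L. (2024). UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

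Watson, M. W. (1987). Uncertainty in model-based seasonal adjustment procedures and construction of minimax filters. *Journal of the American Statistical Association*, 82.

Wouters, B. and Diks, C. (2026). Model-agnostic noise reduction for high-dimensional time series data. arXiv:2609.27614.
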